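# Understanding How Degree Limits Sharpness Concentration in Oscillating Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) proved that gradient descent with a small step size $\eta$ on a degree-4 model, started in a suitable region, ends with sharpness within $O(\eta)$ of $2/\eta$. They attributed this to the degree of the model. We determine how small this gap can be at each degree.

We study least-squares trajectories that come down from a constant factor above $2/\eta$, oscillate with approximate period two, and converge to zero loss. With several outputs, the other kernel eigenvalues at the limit must be of order $1/\eta$ and separated from the top one. For every polynomial model of degree $d$, in any dimension, and all small $\eta$, such a trajectory ends at least $c\,\eta^{-2}R^{-2(d-1)}$ below $2/\eta$, where $R$ is one plus the final weight norm. Two-parameter examples attain this order for every $d\ge2$. At the norm $\eta^{-1/2}$ of the original example, the best gap for these trajectories is $\Theta(\eta^{d-3})$ for $d\ge3$.

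## 1 Introduction

Gradient descent (GD) on neural networks often runs at the edge of stability (EoS). The sharpness, which is the top eigenvalue of the Hessian, stays near $2/\eta$ while the iterates oscillate (Cohen et al., 2021). Zhu et al. (2023) isolated a stronger effect, *sharpness concentration*: many initializations lead to minima whose sharpness is only slightly below $2/\eta$. For the objective $\frac14(1-x^2y^2)^2$ they proved that the final sharpness lies in $(2/\eta-\frac{20}{3}\eta,\,2/\eta)$. For $(1-xy)^2$ they observed a much larger gap.

These two examples leave the role of degree unsettled. A degree-2 model with many parameters and data points might concentrate as well as the degree-4 example, and another degree-4 model might do much better. To decide, one needs a lower bound that holds for all models of a given degree. We prove such a bound for oscillating trajectories. It involves one more quantity, the norm of the weights.

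### 1.1 Our Results

Let $\Delta$ be $2/\eta$ minus the final sharpness. Our lower bounds concern *EoS descents* (Definition 1). These trajectories visit sharpness a constant factor above $2/\eta$, oscillate with approximate period two, and converge to zero loss. With several outputs they must also satisfy a spectral condition at the limit.

**Theorem 1.1 (Lower Bound, Informal).** *Fix a polynomial model of degree $d\ge2$ with the square loss. For small $\eta$, every EoS descent with limit $\theta_\infty$ satisfies*
$$\Delta\ \ge\ c\,\eta^{-2}(1+\|\theta_\infty\|)^{-2(d-1)}.$$

**Theorem 1.2 (Matching Examples, Informal).** *For every $d\ge2$ there is a two-parameter model of degree $d$ with the following property. For small $\eta$, GD from an explicit region is an EoS descent and attains this bound up to a constant.*

For EoS descents, these theorems have the following consequences.

- At weight norm $O(\eta^{-1/2})$, degree 4 is the least degree that allows $\Delta\to0$, and no degree-4 model improves on order $\eta$. At its own scale, the example of Zhu et al. is therefore both minimal and optimal.
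- At the same norm, the model $x^{d-2}y^2+2xy$ has gap $\Theta(\eta^{d-3})$ for $d\ge3$. Each further degree gains exactly one power of $\eta$.
- At any norm, every degree-2 model has $\Delta=\Omega(1)$, and this is attained. Without linear terms, as in bias-free two-layer linear networks of any width, $\Delta=\Omega(1/\eta)$.

Section 3.3 gives related bounds for other losses and for two-layer networks with bounded activations.

### 1.2 Related Works

The closest results estimate the gap in specific models. Zhu et al. (2023) bound it from both sides for their example. Ahn et al. (2023) and Song and Yun (2023) treat single-neuron and two-layer models. Gan (2026a) finds the leading term, of order $\eta$, for objectives $\ell(xy)$ with a product-stable loss $\ell$. Agarwala et al. (2023) obtain a small gap in a quadratic model by making one of its coefficients small. We fix the model, let $\eta\to0$, and allow any polynomial architecture and data.

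Other works study convergence at large step sizes. They cover degree-2 factorization (Wang et al., 2022; Chen and Bruna, 2022), scalar networks (Kreisler et al., 2023), and dynamics near a manifold of minima (MacDonald et al., 2025; Gan, 2026b).

Several of our tools come from earlier work. Damian et al. (2023) showed that oscillation moves GD down the gradient of the sharpness. Our coordinates along and across the minima follow MacDonald et al. (2025), who treat one output. Our almost conserved energy makes rigorous the ellipses that Zhu et al. derived heuristically for $(1-xy)^2$, and our examples use their cubic damping term. Lemma 2 is a curve-selection argument of the kind used by Kurdyka et al. (2000) for asymptotic critical values.

## 2 Preliminaries and Notations

### 2.1 Gradient Descent on Least-Squares Models

A *model* is a $C^4$ map $F:\mathbb R^n\to\mathbb R^m$ that lists the residuals on the training data. The objective and the update are
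$$\mathcal L(\theta)=\tfrac12\|F(\theta)\|^2,\qquad \theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t).$$
The sharpness is $S(\theta)=\lambda_1(\nabla^2\mathcal L(\theta))$. We write $J=DF$ for the Jacobian and $K=JJ^\top$ for the kernel. At a zero of $F$ the Hessian is $J^\top J$, so $S=\lambda_1(K)$ there.

A model has *degree $d$* if its entries are polynomials of degree at most $d$. A linear network of depth $d$ is an example. Derivatives are measured in operator norm, and a prime denotes the value after one GD step.

### 2.2 EoS Descents and Regular Minima

Fix constants $\rho,\nu\in(0,1)$, independent of $\eta$.

**Definition 1 (EoS Descent).** A non-constant GD trajectory that converges to a zero $\theta_\infty$ of $F$ is an *EoS descent* if:

- **(D1)** $S(\theta_t)\ge(2+\nu)/\eta$ for some $t$;
- **(D2)** $\|\theta_{t+2}-\theta_t\|\le\rho\|\theta_{t+1}-\theta_t\|$ for all $t$;
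- **(D3)** the eigenvalues $\lambda_2,\dots,\lambda_m$ of $K(\theta_\infty)$ lie in $[\nu/\eta,\ (2-\rho-\nu)/\eta]$.

Its *gap* is $\Delta=2/\eta-S(\theta_\infty)$. We also set $R=1+\|\theta_\infty\|$.

Condition (D3) is empty for one output. The clock may start at any iterate, so the earlier part of training is unrestricted.

Neither (D2) nor (D3) can simply be deleted. For $F=xy$, the point with $\eta x^2=1$ and $\eta y^2=1+\sqrt2$ lands in one step on a minimum with gap zero. Appending a residual $x_2y_2$, initialized at $(\sqrt{2/\eta},0)$, to any descent also makes the gap zero.

Let $\mathcal M$ be the set of *regular minima*, meaning the zeros of $F$ at which $K$ is invertible and has a simple top eigenvalue. It is a manifold. Let $G=\|\nabla_{\mathcal M}S\|$ be the slope of the sharpness along it.

**Lemma 1.** *Along an EoS descent the gradient never vanishes. Moreover $|\eta\Delta|\le\rho$ and $\theta_\infty\in\mathcal M$.*

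*Proof.* Write $g_t=\nabla\mathcal L(\theta_t)$. Condition (D2) says $\|g_{t+1}+g_t\|\le\rho\|g_t\|$, so $\|g_{t+1}\|\ge(1-\rho)\|g_t\|>0$. Also
$$g_{t+1}+g_t=(2I-\eta\nabla^2\mathcal L(\theta_\infty))g_t+o(\|g_t\|).$$
Hence $\eta\nabla^2\mathcal L(\theta_\infty)$ has an eigenvalue within $\rho$ of $2$. By (D3) it is the top eigenvalue, it is simple, and $K(\theta_\infty)\succeq(\nu/\eta)I$. ∎

## 3 Lower Bounds on the Sharpness Gap

### 3.1 Approximating the Updates Near the Limit

We begin with intuition. Rescale so that $\eta=1$ and the loss has bounded derivatives near the limit. Let $b$ be the displacement along the top eigenvector, and let $2+u$ be the sharpness of the nearest minimum. After removing a term that alternates in sign,
$$u'\approx u-\tfrac12G^2b^2,\qquad (b')^2\approx b^2\big(1+2u+O(b^2)\big).$$
Without the $O(b^2)$ term, the orbit that ends at $u=-\Delta$ lies on the ellipse $u^2+\frac12G^2b^2=\Delta^2$. On this ellipse the neglected term has size $\Delta^2/G^2$, which is small compared with $\Delta$ when $\Delta\ll G^2$. A trajectory with such a small gap has therefore always been near the ellipse. It cannot have come from a much sharper point.

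### 3.2 Lower Bounds for Smooth and Polynomial Models

The first bound holds for any model and step size, with a constant independent of the dimensions.

**Theorem 3.1 (Smooth Models).** *Consider an EoS descent. Let $w>0$ satisfy*
$$\sqrt\eta\,w^{k-1}\|D^kF(\theta)\|\le1\qquad\text{for }k=2,3,4\text{ and }\|\theta-\theta_\infty\|\le w.\tag{1}$$
*Then $\Delta\ge c\,\eta\,w^2G(\theta_\infty)^2$, where $c>0$ depends only on $\rho$ and $\nu$.*

The proof is in Appendix A and has two steps.

- **Step 1 (Energy).** Within distance about $G$ of the limit, in the rescaled coordinates, a corrected elliptical energy is almost conserved over the whole infinite future.
- **Step 2 (Backward induction).** If $\Delta\ll G^2$, an iterate whose future stays in this ball is deep inside it. By (D2) its predecessor is in the ball too. Repeating this contradicts (D1).

For polynomial models the degree bounds $w$ from below. The slope $G$ cannot be very small either.

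**Lemma 2.** *For every polynomial model there are $a,\Lambda>0$ such that $\|\theta\|\,G(\theta)\ge a\,S(\theta)$ for all $\theta\in\mathcal M$ with $S(\theta)\ge\Lambda$.*

**Theorem 3.2 (Polynomial Models).** *Let $F$ have degree $d\ge2$. There are $c,\eta_0>0$, depending only on $F,\rho,\nu$, such that every EoS descent with $\eta<\eta_0$ satisfies*
$$\Delta\ \ge\ c\,\eta^{-2}R^{-2(d-1)}.\tag{2}$$

A minimum of norm $R$ has sharpness $O(R^{2(d-1)})$. So (2) says that the relative gap $\eta\Delta$ can be small only at a minimum that is much flatter than its norm permits. In degree 2 there is little room for this.

**Corollary 3.1 (Degree 2).** *For a degree-2 model and small $\eta$, every EoS descent has $\Delta\ge c$. If the model has no linear terms, then $\Delta\ge c/\eta$.*

### 3.3 Lower Bounds for Other Losses and Activations

A smooth scalar loss $\ell$ with $\ell(0)=0$, $\ell''(0)>0$ and $\ell>0$ elsewhere equals $\frac12\psi^2$ for the smooth function $\psi(z)=\operatorname{sign}(z)\sqrt{2\ell(z)}$. The next result therefore covers such losses.

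**Corollary 3.2 (Smooth Losses).** *Let $F=\psi\circ f$, where $f$ has degree $d\ge2$. Suppose $\psi:\mathbb R^m\to\mathbb R^m$ is $C^4$, vanishes exactly at $0$, and has $D\psi(0)$ invertible. For small $\eta$, every EoS descent satisfies*
$$\Delta\ge c\min\{R^{-2},\ \eta^{-2}R^{-2(d-1)}\}.$$
*In particular $\Delta=\Omega(\eta)$ if $d\le4$ and $R=O(\eta^{-1/2})$.*

**Corollary 3.3 (Two-Layer Networks).** *Let $F_i=\sum_j a_j\phi(\langle W_j,\xi_i\rangle)-Y_i$, with any fixed width and data $(\xi_i,Y_i)$ and with both layers trained. Suppose $\phi$ is $C^4$ and is bounded together with its first four derivatives. For each $B>0$ and small $\eta$, every EoS descent whose final output weights have norm at most $B\eta^{-1/2}$ has $\Delta\ge c$.*

The constants depend on the model, $\rho$, $\nu$ and $B$. Lemma 2, Theorem 3.2 and the corollaries are proved in Appendix B.

## 4 Optimal Concentration in Models of Each Degree

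We now show that (2) is attained. For $x>0$, each scalar model in the table has the form
$$F=x^\mu\,b(2+b),\qquad b=x^\tau y-z_*,$$
with $\mu+\tau>0$, $\tau>-1$ and $d=\mu+2\tau+2$.

| Model $F$ | Degree | $(\mu,\tau,z_*)$ | Norm $R$ | Gap $\Delta$ |
|---|---|---|---|---|
| $y^2-x$ | $2$ | $(1,-\frac12,1)$ | $\Theta(\eta^{-1})$ | $\Theta(1)$ |
| $x^{d-2}y^2-1$ | $d\ge3$ | $(0,\frac{d-2}2,1)$ | $\Theta(\eta^{-1/(d-2)})$ | $\Theta(\eta^{2/(d-2)})$ |
| $x^{d-2}y^2+2xy$ | $d\ge3$ | $(4-d,\,d-3,\,0)$ | $\Theta(\eta^{-1/2})$ | $\Theta(\eta^{d-3})$ |

Put $\sigma=4\eta x^{2(\mu+\tau)}$, which approximates $\eta$ times the sharpness of the nearby minimum.

**Theorem 4.1 (Sharpness Concentration).** *For each model in the table there are $\delta,\eta_0>0$ with the following property. For $\eta<\eta_0$, GD from any point of*
$$\mathbb S_\eta=\{x>0,\quad 2+\delta^2\le\sigma\le2+2\delta^2,\quad 0<|b|\le\delta\}$$
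*is an EoS descent with $\rho=\frac12$ and $\nu=\delta^2/2$. Its norm and gap are as listed, and $\Delta=\Theta(\eta^{-2}R^{-2(d-1)})$.*

The proof is in Appendix C. The second row with $d=4$ is the objective of Zhu et al., up to a factor 2, and that case is their result. With $d=3$ it is a rescaling of the coupled model in which they observed parabolic trajectories.

Since $\sigma$ is linear in $\eta$, the theorem also gives sharpness adaptivity in their sense. A fixed initialization with large $x$ and $0<|b|\le\delta$ works for an interval of step sizes of constant relative length.

Theorem 3.2, Corollary 3.1 and the table together give the following.

**Corollary 4.1 (Least Degree).** *Consider EoS descents of polynomial models with the square loss, as $\eta\to0$.*

1. *Subject to $R=O(\eta^{-1/2})$, the smallest attainable order of $\Delta$ in degree $d\ge3$ is $\eta^{d-3}$. The least degree that allows $\Delta\to0$ is 4.*
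2. *With no restriction on $R$, the least degree that allows $\Delta\to0$ is 3. Degree 2 allows $\eta\Delta\to0$, but only with linear terms.*

## 5 Discussion and Conclusion

Degree limits the concentration of EoS descents because it limits how nonlinear a model can be at a given weight norm. The final gap is small only if this nonlinearity damps the oscillation before the oscillation carries the sharpness far below $2/\eta$. Lemma 2 shows that a polynomial model cannot make that drift arbitrarily slow without increasing its norm.

The lower bounds do not cover limits with several eigenvalues near $2/\eta$, or kernels whose condition number grows as $\eta\to0$. We have shown tightness at the norms in the table, not at every norm. The optimal dependence on the smallest kernel eigenvalue remains open.

## A Proof of Theorem 3.1

In this appendix all constants depend only on $\rho$ and $\nu$.

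### A.1 Normalization and Reparameterization

Replace $F$ by $\theta\mapsto\sqrt\eta\,F(\theta_\infty+w\theta)/w$. The trajectory becomes an EoS descent with step size 1 and limit $0$. The gap is multiplied by $\eta$ and the slope by $\eta w$. It therefore suffices to prove $\Delta\ge cG^2$ in these coordinates, where $G=G(0)$.

We have $F(0)=0$ and $\|J(0)\|^2<3$. By (1), the derivatives of $\mathcal L$ up to order four are bounded by an absolute constant on the unit ball. In particular $G\le C$.

Consider the map $(p,\omega)\mapsto(p+J(p)^\top\omega,\ F(p))$. Since $K(0)\succeq\nu I$, its derivative at the origin has an inverse of norm at most $C$. By the inverse function theorem, every $\theta$ in a ball of radius $r_0=r_0(\rho,\nu)$ has a locally unique decomposition
$$\theta=p+q,\qquad p=\pi(\theta)\in\mathcal M,\qquad q\perp T_p\mathcal M.$$
The map $\pi$ has bounded first and second derivatives. On $\mathcal M$ its derivative is the orthogonal projection $P_p$ onto $T_p\mathcal M$.

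Shrink $r_0$ so that the top eigenvalue of $H_p=\nabla^2\mathcal L(p)$ stays separated from the others, and the other eigenvalues on the normal space lie in $[\nu/2,\ 2-\rho-\nu/2]$. The top eigenvalue $S(p)$ and a unit top eigenvector $v=v(p)$ then have bounded derivatives up to order two. Define
$$u=S(p)-2,\qquad b=\langle q,v\rangle,\qquad z=q-bv.$$
First-order eigenvalue perturbation gives
$$h(p):=\nabla_{\mathcal M}S(p)=P_p\,D^3\mathcal L(p)[v,v],\qquad \|h(0)\|=G.$$
Finally let $\alpha=\frac12D^3\mathcal L(0)[v(0),v(0),v(0)]$.

### A.2 The 1-Step Update

**Lemma 3.** *For $r_0$ small enough, every iterate with $\|\theta\|\le r_0$ satisfies $b\ne0$, $\|z\|\le C|b|$, and*
$$\begin{aligned}
p'-p&=-\tfrac12b^2h(p)+O(|b|\|z\|+|b|^3),\\
b'&=-(1+u)b-\alpha b^2+O(|b|\|z\|+\|\theta\|b^2),\\
\|z'\|&\le(1-\nu/2)\|z\|+Cb^2.
\end{aligned}$$

*Proof.* Taylor expansion at $p$ gives $\theta'=p+\tilde q+e$, where $\tilde q=(I-H_p)q$ is normal at $p$ and
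$$e=-\tfrac12b^2D^3\mathcal L(p)[v,v]+O(\|q\|\|z\|+\|q\|^3).$$
The gradients at $\theta$ and $\theta'$ are $H_pq$ and $H_p\tilde q$, up to $O(\|q\|^2)$. Thus (D2) gives
$$\|(2I-H_p)H_pq\|\le\rho\|H_pq\|+C\|q\|^2.$$
The left side is at least $(\rho+\nu/2)\|H_pz\|$. The right side is at most $\rho\|H_pz\|+C|b|+C\|q\|^2$. Hence $(\nu/2)^2\|z\|\le C|b|+C\|q\|^2$, and so $\|z\|\le C|b|$ for small $r_0$. If $b=0$, then $q=0$ and the gradient vanishes, contrary to Lemma 1.

Since $\pi(p+\tilde q)=p$ and $D\pi$ is Lipschitz, $p'=p+P_pe+O(|b|^3)$. This is the first formula. It follows that
$$q'=\tilde q+(I-P_p)e+O(|b|^3),\qquad v(p')=v(p)+O(b^2).$$
Their inner product is $b'=-(1+u)b+\langle e,v\rangle+O(|b|^3)$. This gives the second formula, because $\frac12D^3\mathcal L(p)[v,v,v]=\alpha+O(\|\theta\|)$. The remaining part of $q'$ is $z'=(I-H_p)z+O(b^2)$, which gives the third. ∎

By Lemma 3, $|b_{t+1}/b_t|\to|1-\Delta|$. Since $b_t\to0$, we get $\Delta\ge0$. This proves the theorem when $G=0$, so assume $G>0$.

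### A.3 An Almost Conserved Energy

**Lemma 4.** *There are $c_1,C_1>0$ with the following property. Suppose $0<r\le c_1G$, $\Delta\le Gr$, and $\|\theta_t\|\le r$ for all $t\ge T$. Then*
$$\|\theta_T\|\le C_1X,\qquad\text{where }X=\Delta/G+r\sqrt{r/G}.$$

*Proof.* Since $G\le C$, taking $c_1$ small makes both $r$ and $r/G$ small. For $t\ge T$ we have $|b|\le Cr$, $h(p)=h(0)+O(r)$, and
$$|u|\le\Delta+G\|p\|+C\|p\|^2\le CGr.$$
In particular $|b'/b|=1+O(r)$. By Lemma 3 the ratio $\zeta=\|z\|/|b|$ satisfies $\zeta_T\le C$ and $\zeta'\le(1-\nu/4)\zeta+Cr$. Hence
$$\zeta_t\le C(r+\gamma_t),\qquad \gamma_t=(1-\nu/4)^{t-T}.$$
We substitute this in Lemma 3 and use $u'-u=\langle h(p),p'-p\rangle+O(b^4)$. The result is
$$\begin{aligned}
p'-p&=-\tfrac12b^2h(0)+O((r+\gamma_t)b^2),\\
b'&=-(1+u)b-\alpha b^2+O((r+\gamma_t)b^2),\\
u'-u&=-\tfrac12G^2b^2+O(G(r+\gamma_t)b^2).
\end{aligned}\tag{3}$$

Let $\Sigma=\sum_{t\ge T}b_t^2$. We have $\sum_{t\ge T}\gamma_tb_t^2\le Cr^2$ and $u_t\to-\Delta$. Summing the last line of (3), and absorbing the $O(Grb^2)$ error, gives
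$$\tfrac14G^2\Sigma\le|u_T|+\Delta+CGr^2.\tag{4}$$
In particular $\Sigma\le Cr/G$.

Now put $U=b^2+\alpha b^3$. By (3),
$$(b')^2=b^2\big(1+2u+2\alpha b+O(r(r+\gamma_t))\big),\qquad (b')^3=-b^3(1+O(r)).$$
The cubic terms cancel in $U'-U$. Using also $|u|\le CGr$ and $|u'-u|\le CGb^2$, we obtain
$$\begin{aligned}
U'-U&=2ub^2+O(r(r+\gamma_t)b^2),\\
(u')^2-u^2&=-G^2ub^2+O(G^2r(r+\gamma_t)b^2).
\end{aligned}$$
The energy $E=u^2+\frac12G^2U$ therefore satisfies
$$\sum_{t\ge T}|E_{t+1}-E_t|\le CG^2r^2\Sigma+CG^2r^3\le CGr^3.$$
Since $E_t\to\Delta^2$ and $U\ge b^2/2$, we conclude that $|u_T|\le CGX$ and $|b_T|\le CX$.

Note that $r^2\le CX$. So (4) now gives $G\Sigma\le CX$. The first line of (3) and $p_t\to0$ give $\|p_T\|\le CG\Sigma+Cr^2\le CX$. Finally $\|q_T\|\le C|b_T|\le CX$. ∎

### A.4 Backward Induction

In the setting of Lemma 4, with $T\ge1$, condition (D2) gives
$$\|\theta_T-\theta_{T-1}\|\le\frac{\|\nabla\mathcal L(\theta_T)\|}{1-\rho}\le C\|\theta_T\|.$$
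Hence $\|\theta_{T-1}\|\le C_2X$ for some $C_2\ge1$.

Choose $r=c_2G$, where $c_2\le c_1$ and $C_2\sqrt{c_2}\le\frac12$. Since $S$ is Lipschitz, $S(0)\le2$ and $G\le C$, we can also choose $c_2$ so that $S<2+\nu$ on the ball of radius $r$.

Suppose $\Delta\le Gr/(2C_2)$. Then $C_2X\le r$. So if all iterates from time $T\ge1$ on lie in the ball, the same holds from time $T-1$ on. The trajectory converges to $0$, so by induction it lies entirely in the ball. This contradicts (D1). Therefore $\Delta>c_2G^2/(2C_2)$. ∎

## B Proofs of the Remaining Lower Bounds

### B.1 Proof of Lemma 2

We use three standard facts (Bochnak et al., 1998; van den Dries, 1998).

1. A set defined by a first-order formula in polynomial inequalities is semialgebraic, that is, a Boolean combination of finitely many polynomial sign conditions.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
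3. A semialgebraic function of one variable has a convergent Puiseux expansion at $+\infty$.

For $a,s>0$ define
$$Z_{a,s}=\{\theta\in\mathcal M:\ S(\theta)=s,\ \|\theta\|G(\theta)<as\}.$$
Let $R_a(s)=1+\inf\{\|\theta\|:\theta\in Z_{a,s}\}$, with $R_a(s)=1$ if the set is empty. By fact 1, the graph of $(a,s)\mapsto R_a(s)$ is described by finitely many polynomials. Let $k_0$ exceed their degrees.

Fix $a$. At each point of the graph of $R_a$, one of these polynomials vanishes without vanishing identically on the plane. Otherwise the graph would contain a disc. Cauchy's root bound then gives $R_a(s)\le s^{k_0}$ for large $s$. The exponent $k_0$ does not depend on $a$.

Take $a=1/(2k_0)$, and suppose $Z_{a,s}$ is nonempty for arbitrarily large $s$. By fact 1 it is nonempty for all large $s$. By fact 2 there is a semialgebraic curve $\Gamma(s)\in Z_{a,s}$ with $\|\Gamma(s)\|\le s^{k_0}$. The curve is unbounded, because $S$ is bounded on bounded sets. Its leading Puiseux exponent $k$ therefore lies in $(0,k_0]$, and
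$$\|d\Gamma/ds\|=(k+o(1))\,\|\Gamma(s)\|/s.$$
Differentiating $S(\Gamma(s))=s$ gives
$$1\le G(\Gamma(s))\,\|d\Gamma/ds\|\le a(k+o(1))\le\tfrac12+o(1),$$
a contradiction. So $Z_{a,s}$ is empty for all large $s$. ∎

### B.2 Proof of Theorem 3.2

There is $A=A(F)$ such that $\|D^kF\|\le AR^{d-k}$ for $1\le k\le4$, within distance $R$ of $\theta_\infty$. By Lemma 1, $1/\eta\le S(\theta_\infty)\le A^2R^{2d-2}$. Hence
$$w_0:=\big(A\sqrt\eta\,R^{d-2}\big)^{-1}\le R.$$
For $k=2,3,4$ we have $\sqrt\eta\,w_0^{k-1}AR^{d-k}=(w_0/R)^{k-2}\le1$, so $w_0$ satisfies (1). For $\eta<1/\Lambda$, Lemma 2 gives $G\ge a/(\eta R)$. Theorem 3.1 now yields
$$\Delta\ge c\,\eta\,w_0^2G^2\ge c\,a^2A^{-2}\,\eta^{-2}R^{-2(d-1)}.\qquad∎$$

### B.3 Proofs of the Corollaries

*Proof of Corollary 3.1.* Write $F(\theta)=Q(\theta)+B\theta+F(0)$ with $Q$ homogeneous quadratic. Let $V$ be the kernel of the linear map $\theta\mapsto DQ(\theta)$. Then $Q$ is invariant under translation by $V$. Directions in $V\cap\ker B$ do not affect $F$, and GD does not move along them. We discard them, so that $B$ is injective on $V$.

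Split $\theta_\infty=\theta^\perp+\theta^V$ orthogonally. The bound $\|DQ(\theta^\perp)+B\|^2=S(\theta_\infty)\le3/\eta$ gives $\|\theta^\perp\|\le C\eta^{-1/2}$. The equation $F(\theta_\infty)=0$ then gives $\|\theta^V\|\le C/\eta$. If $B=0$, then $V=\{0\}$. So $R\le C/\eta$ in general, and $R\le C\eta^{-1/2}$ when $B=0$. Apply (2) with $d=2$. ∎

*Proof of Corollary 3.2.* Absorb $D\psi(0)$ into $f$, so that $D\psi(0)=I$. Then $F$ and $f$ have the same zeros and the same Jacobian there. Lemma 2 applied to $f$ gives $G\ge a/(\eta R)$.

Let $w_0$ be the radius of Appendix B.2 for $f$, and put $w_1=\min\{w_0,\sqrt\eta\}$. Within distance $w_1$ of $\theta_\infty$ we have $\|f\|\le C$ and $\|D^kf\|\le C\eta^{-1/2}w_1^{1-k}$ for $1\le k\le4$. By the chain rule,
$$\|D^kF\|\le C\sum_{j=1}^k\eta^{-j/2}w_1^{j-k}\le C'\eta^{-1/2}w_1^{1-k},$$
with $C'\ge1$. So $w=w_1/C'$ satisfies (1), and Theorem 3.1 gives the claim. ∎

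*Proof of Corollary 3.3.* Let $\mathbf a$ be the final output weights. Within distance 1 of the limit, $\|D^kF\|\le C\eta^{-1/2}$ for $1\le k\le4$. So a small constant $w$ satisfies (1), and $\|\nabla\lambda_1(K)\|\le C/\eta$ at the limit.

The kernel is the sum of a bounded matrix that does not depend on the output weights and a matrix that is homogeneous quadratic in them. The derivative of $\lambda_1(K)$ in the direction $e=(\mathbf a,0)$ is therefore at least $2S(\theta_\infty)-C\ge2/\eta-C$.

Since $Je=Y$, the normal component of $e$ is $J^\top K^{-1}Y$, whose norm is $O(\sqrt\eta)$. Removing it changes the derivative by $O(\eta^{-1/2})$. For small $\eta$ we conclude that $G\|\mathbf a\|\ge1/\eta$, so $G\ge B^{-1}\eta^{-1/2}$. Apply Theorem 3.1. ∎

## C Proof of Theorem 4.1

We choose $\delta$ small and then $\eta$ small. Until the last paragraph, constants depend only on the model. The symbols $b$ and $\sigma$ are those of Section 4. Put
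$$\varepsilon=\eta^{(1+\tau)/(\mu+\tau)},\qquad N=x^2-\tau y^2,\qquad u=4\eta N^{\mu+\tau}-2.$$

### C.1 The 1-Step Update

We work in the box $x>0$, $|\sigma-2|\le4\delta^2$, $|b|\le2\delta$. There $x^{-2-2\tau}=\Theta(\varepsilon)$ and $y^2/x^2=O(\varepsilon)$, so $u=\sigma-2+O(\varepsilon)$. Also
$$F_y=2x^{\mu+\tau}(1+b),\qquad F_x=O(x^{\mu-1})=O(\sqrt\varepsilon)\,F_y.$$
Hence $x'/x=1+O(\varepsilon|b|)$ and $x^\tau y'=z_*+b-\frac\sigma2b(1+b)(2+b)$. These give
$$b'=-b\big(1+u+3b+b^2+O(|ub|+\varepsilon)\big).\tag{5}$$

The identity $xF_x-\tau yF_y=\mu F$ gives the exact update
$$N'-N=-\eta F^2\big(2\mu+\tau\eta F_y^2-\eta F_x^2\big).$$
The bracket equals $2(\mu+\tau)+O(\delta+\varepsilon)$, which is positive. Since $\eta F^2/N=\Theta(\varepsilon b^2)$, setting $U=b^2+3b^3$ we get
$$c\,\varepsilon U\le u-u'\le C\varepsilon U.\tag{6}$$

Up to errors $O(\delta(|u|+b^2)+\varepsilon)$, equation (5) gives
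$$2\log|b'/b|=2u+6b-7b^2,\qquad \log\frac{1+3b'}{1+3b}=-6b-9b^2.$$
Thus $U'/U=1+2u-16U+O(\delta(|u|+U)+\varepsilon)$. Writing $u^\pm=\max\{\pm u,0\}$, for small $\delta$ we obtain
$$U'-U\le U\,(3u^+-u^--15U+C\varepsilon).\tag{7}$$

### C.2 The Trajectory Stays in the Box

Initially $\delta^2/2\le u_0\le3\delta^2$ and $U_0\le2\delta^2$. Suppose all iterates before time $t$ lie in the box.

By (6), $u$ decreases. By (7), $U$ decreases when $U\ge\delta^2$, and otherwise $U'\le2\delta^2$. So $U_t\le2\delta^2$. Since $|b_t|\le2|b_{t-1}|$ is small, this gives $|b_t|\le2\delta$.

To bound $u_t$ from below, put $W=e^{-\kappa u/\varepsilon}$ and $Z=(U+\varepsilon)W$. For a small constant $\kappa>0$, (6) gives
$$c\,W'U\le W'-W\le W'U.$$
Together with (7), this gives, for some $C_0\ge1$,
$$Z'-Z=W'(U'-U)+(U+\varepsilon)(W'-W)\le W'U\,(3u^+-u^-+C_0\varepsilon).$$
In a step with $u\le-2C_0\varepsilon$, the quantity $Z+\varepsilon W$ therefore does not increase. In any other step it increases by at most $C(u^++\varepsilon)(W'-W)$. Because $u$ decreases in steps of size $O(\varepsilon)$, these increases total at most
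$$C\int_{-C\varepsilon}^\infty(s^++\varepsilon)\,\frac\kappa\varepsilon\,e^{-\kappa s/\varepsilon}\,ds=O(\varepsilon).$$
For small $\eta$, the initial value of $Z+\varepsilon W$ is at most $e^{-\kappa\delta^2/(2\varepsilon)}\le\varepsilon$. Hence $W_t\le C$, that is,
$$u_t\ge-C\varepsilon.\tag{8}$$
Since $\sigma_t-2=u_t+O(\varepsilon)$, the iterate at time $t$ lies in the box. By induction the whole trajectory does.

### C.3 Convergence and the Final Gap

By (6) and (8), $N_t$ converges and $\sum_tb_t^2<\infty$. In the box, $N=x^2-\tau(z_*+b)^2x^{-2\tau}$ has $x$-derivative $2x(1+O(\varepsilon))$ at fixed $b$. So $x_t$ converges, and the trajectory converges to a zero of $F$. There
$$\eta S=\eta(F_x^2+F_y^2)=2+u_\infty+O(\varepsilon)\ge2-C\varepsilon.$$
Thus $\Delta\le C\varepsilon/\eta$. In the box, $R=\Theta(x)=\Theta(\eta^{-1/(2\mu+2\tau)})$. Since $d=\mu+2\tau+2$,
$$\varepsilon/\eta=\Theta\big(\eta^{-2}R^{-2(d-1)}\big).$$

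It remains to check Definition 1. The trajectory is non-constant because $b_0\ne0$. Each step multiplies $F$ by $-1+O(\delta)$ and changes $\nabla F$ by a relative amount $O(\delta+\sqrt\varepsilon)$. This gives (D2) with $\rho=\frac12$. One of $b_0,b_1$ is positive. At that iterate $FF_{yy}>0$, so
$$\eta S\ge\eta\,\partial_y^2\mathcal L\ge\eta F_y^2\ge\sigma\ge2+\delta^2/2.$$
This is (D1), and (D3) is empty. Theorem 3.2 now gives the matching lower bound on $\Delta$. Substituting the values of $(\mu,\tau)$ gives the table. ∎
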